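# Coordinate projected gradient descent without bounded iterates: sharp complexity and an exponential lower bound for orthogonal NMF with missing entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic coordinate projected gradient descent method of Chorobura, Lupu and Necoara when its iterates are not assumed bounded. Let its adaptive stepsize use the power $\|x\|^p$ and keep a fixed relative safety margin. Suppose that, on the initial sublevel set, the Hessian and the block Lipschitz constants grow at most like $\|x\|^s$ with $s\ge p$, the gradient like $\|x\|^{s+1}$, and the negative curvature like $\|x\|^p$. With two or more blocks, the worst-case number of sweeps needed to reach an $\epsilon$-stationary point is then $\Theta(\epsilon^{-2(p+2)/(p+2-s)})$ if $s<p+2$, $e^{\Theta(1/\epsilon)}$ if $s=p+2$, and infinite if $s>p+2$. The version of the method proposed for orthogonal nonnegative matrix factorization lies on the critical line. When data entries may be missing, we prove that its worst case on instances of size polynomial in $1/\epsilon$ is indeed $e^{\Theta(1/\epsilon)}$. This is attained at rank two, from a suitably chosen start. The bound drops to $O(\epsilon^{-4})$, with polynomial dependence on the instance, if no entry is missing or if the steps are suitably shortened.

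## I. INTRODUCTION

In this paper we determine how long a cyclic coordinate method can take to find an approximate stationary point of
$$F^*=\min_x F(x):=f(x)+\psi(x)+\phi(x).\tag{1}$$
Here the partial gradient of $f$ in each block is Lipschitz with a constant that may depend on the other blocks. The curvature of $\psi$ grows at most like $\|x\|^p$, and $\phi$ is the indicator function of a product of closed convex sets.

Chorobura, Lupu and Necoara [1] proposed the coordinate projected gradient descent (CPGD) method for (1) and applied it to orthogonal nonnegative matrix factorization (ONMF). Their adaptive stepsize ensures descent without any bound on the iterates. Their convergence analysis, however, assumes that the iterates are bounded, and its constants are maxima over the trajectory. We ask what can be guaranteed from the problem data alone.

*Previous work.* For bounded iterates, Lemmas 1 and 2 of [1] give an $\epsilon$-stationary point in $O(\epsilon^{-2})$ sweeps. The same order is proved in [2] for unconstrained problems with fixed block Lipschitz constants, together with sufficient conditions for boundedness. Boundedness also enters the convergence theory of PALM [3] and of its Bregman variant for ONMF [4].

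On the negative side, Powell [5] showed that exact cyclic minimization can fail to approach stationarity, but his example lacks the sufficient decrease that CPGD enforces. The divergence examples of [6] use predetermined stepsizes.

The closest complexity result known to us concerns trust-region methods. Diouane, Habiboullah and Orban [7] assume that the model Hessians grow like $k^\theta$ in the iteration counter. They obtain sharp bounds of order $\epsilon^{-2/(1-\theta)}$ for $\theta<1$ and $\exp(O(\epsilon^{-2}))$ for $\theta=1$. In our setting the growth is true curvature, which the method meets by its own motion, and the critical exponent is $1/\epsilon$.

Three of our tools have precedents. The weighted length in Lemma 3 resembles that in Zhong's form of Ekeland's principle [8]. A coordinate that forces a long journey is used in the stochastic lower bounds of [9]. The propagation of ratios along observed entries in rank-one completion, and its instability, are well known [10].

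*Contributions.* Our results are the following.

(i) We replace boundedness by growth conditions with an exponent $s\ge p$ (Assumption 2). For stepsizes with a fixed relative margin and at least two blocks, we find the worst-case complexity of CPGD:

| Growth | Number of sweeps |
|---|---|
| $p\le s<p+2$ | $\Theta(\epsilon^{-2(p+2)/(p+2-s)})$ |
| $s=p+2$ | $e^{\Theta(1/\epsilon)}$ |
| $s>p+2$ | infinite |

The lower bounds use three variables and the smallest valid Lipschitz constants.

(ii) The ONMF scheme of [1] corresponds to the critical case $p=0$, $s=2$. We construct rank-two instances with missing entries, and starting points, on which it needs $e^{\Omega(1/\epsilon)}$ sweeps. We also prove a matching upper bound. We are not aware of an earlier superpolynomial stationarity lower bound for a PALM-type method on a matrix factorization model.

(iii) We prove $O(\epsilon^{-4})$ bounds for ONMF, without assuming bounded iterates, in two cases: when all entries are observed, and when the adaptive term is used in both blocks. Thus shorter steps can make the method exponentially faster.

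*Content.* Section II states the assumptions. Section III treats the general problem and Section IV treats ONMF. The longer proofs are collected in the appendix.

## II. PRELIMINARIES

The variable is split into $N$ blocks $x^{(i)}=U_i^Tx$, where $U_i$ consists of columns of the identity matrix. We write $h=f+\psi$ and $\nabla_i=U_i^T\nabla$.

**Assumption 1.** The functions $f$ and $\psi$ are twice continuously differentiable, and:

A.1: $\|\nabla_if(x+U_id)-\nabla_if(x)\|\le L_i(x^{\ne i})\|d\|$ for all $x,d,i$.

A.2: There are an integer $p\ge0$ and $H_\psi>0$ such that $U_i^T\nabla^2\psi(y)U_i\preceq H_\psi\|y\|^pI$ for all $y,i$.

A.3: $\phi$ is the indicator function of $Q=\prod_iQ_i$, with each $Q_i$ nonempty, closed and convex.

A.4: Problem (1) has a solution, and the starting point satisfies $F(x_0)-F^*\le1$.

This is essentially Assumption 1 of [1], with the initial gap normalized. We need only the upper bound in A.2. We also allow $p=0$ (with $0^0=1$), in which case CPGD is a form of PALM. The next assumption replaces the boundedness of the iterates.

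**Assumption 2.** There are $M>0$ and a real $s\ge p$ such that on $\mathcal L=\{x:F(x)\le F(x_0)\}$, with $t=1+\|x\|$,
$$L_i(x^{\ne i})\le Mt^s,\qquad\|\nabla h(x)\|\le Mt^{s+1},\qquad-Mt^pI\preceq\nabla^2h(x)\preceq Mt^sI.\tag{2}$$

For example, if $h$ is a sum of squares of quadratic polynomials, the bounds on $\nabla h$ and $\nabla^2h$ hold with $p=0$ and $s=2$, because these polynomials are bounded on $\mathcal L$.

As in [1], we measure stationarity by $S_F(x)=\operatorname{dist}(0,\partial F(x))$. For a sequence $(x_k)$ and $\epsilon\in(0,1]$, we set
$$D_k=F(x_k)-F(x_{k+1}),\qquad K(\epsilon)=\inf\{k\ge1:S_F(x_k)\le\epsilon\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p,s,M,H_\psi,N$ and on the parameters $\beta,\eta$ below. In the results on ONMF they depend only on $\lambda,\beta,\eta$.

## III. COMPLEXITY OF THE COORDINATE PROJECTED GRADIENT ALGORITHM

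Fix $\beta>1/2$ and $\eta>0$.

> **Algorithm CPGD [1].** For $k\ge0$, set $x_{k,0}=x_k$. For $i=1:N$, with $z=x_{k,i-1}$ and $g=\nabla_ih(z)$:
>
> 1. Set $H^f=\max\{\beta L_i(z^{\ne i}),\eta\}$.
> 2. Find $\alpha\ge0$ and $H_{k,i}$ such that $H_{k,i}=H^f+2^{p-1}H_\psi(\|z\|^p+\alpha^p)$ and $H_{k,i}\alpha=\|g\|$.
> 3. Set $d_{k,i}=\operatorname{proj}_{Q_i}(z^{(i)}-g/H_{k,i})-z^{(i)}$ and $x_{k,i}=z+U_id_{k,i}$.
>
> The sweep ends with $x_{k+1}=x_{k,N}$.

In [1] any $H^f>L_i/2$ is allowed. Step 1 is the choice made in their experiments, where $\beta=0.51$, with a floor $\eta$ that keeps their descent constant positive. We put
$$\gamma=\min\{1/2,\,1-1/(2\beta)\},\qquad\kappa=(\gamma\eta)^{-1/2}.$$

The first lemma is a weighted form of the descent lemma of [1].

**Lemma 1.** Let Assumption 1 hold, and let $z,g,\alpha$ and $H=H_{k,i}$ be as in the algorithm. Suppose that $\|d\|\le\alpha$ and $\langle g,d\rangle\le-H\|d\|^2$, which is true for $d=d_{k,i}$. Then for $\theta\in[0,1]$ and $y=z+\theta U_id$,
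$$U_i^T\nabla^2h(y)U_i\preceq2(1-\gamma)HI,\qquad h(y)\le h(z)-\gamma\theta H\|d\|^2.\tag{3}$$

*Proof.* The proof is given in the appendix. ∎

It follows that
$$D_k\ge\gamma\sum_iH_{k,i}\|d_{k,i}\|^2\ge\kappa^{-2}\|x_{k+1}-x_k\|^2.\tag{4}$$
Moreover, the polygonal path of sweep $k$ lies in $\mathcal L$, within distance $\kappa$ of $x_k$.

**Lemma 2.** Let Assumptions 1 and 2 hold and let $t_k=1+\|x_k\|$. There are constants $a\ge c$ and $b\le C$ such that, for all $k$,
$$a\,t_k^p\|x_{k+1}-x_k\|^2\le D_k,\qquad S_F(x_{k+1})^2\le b\,t_k^sD_k.\tag{5}$$

*Proof.* The proof is given in the appendix. ∎

The next lemma limits how far the iterates can travel before they become nearly stationary.

**Lemma 3.** Suppose that $\sum_kD_k\le1$ and that (5) holds with $s\ge p\ge0$ and $t_k=t_*+\|x_k\|$, where $t_*\ge1$. Let $K<K(\epsilon)$ be an integer and let $T=\max_{k\le K}t_k$. Then
$$\int_{t_0}^Tt^{(p-s)/2}\,dt\le\frac{(1+a^{-1/2})^{(s-p)/2}\sqrt{b/a}}{\epsilon},\qquad K\le\frac{bT^s}{\epsilon^2}.\tag{6}$$

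*Proof.* The proof is given in the appendix. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\|x_0\|\le1$. Then CPGD satisfies:

(i) If $s<p+2$, then $K(\epsilon)\le C\epsilon^{-2(p+2)/(p+2-s)}$.

(ii) If $s=p+2$, then $K(\epsilon)\le e^{C/\epsilon}$.

*Proof.* By Lemma 2 we may apply (6). Its first inequality gives $T\le C\epsilon^{-2/(p+2-s)}$ in case (i) and $T\le e^{C/\epsilon}$ in case (ii). Insert these bounds in the second inequality. ∎

Both bounds are attained, and there is no guarantee beyond the critical line.

**Theorem 2.** Fix $p$, $s\ge p$, $H_\psi$, $\beta$ and $\eta$. There is $M$ such that, for every sufficiently small $\epsilon$, some problem on $Q=\mathbb R^3$ with $f\in C^\infty$, $\psi\equiv0$ and $x_0=0$ satisfies Assumptions 1 and 2 and has the following property. CPGD, run with the smallest constants $L_i$ allowed by A.1, satisfies:

(i) If $s<p+2$, then $K(\epsilon)\ge c\,\epsilon^{-2(p+2)/(p+2-s)}$.

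(ii) If $s=p+2$, then $K(\epsilon)\ge e^{c/\epsilon}$.

(iii) If $s>p+2$, then $\|\nabla F(x_k)\|>\epsilon$ for all $k$.

This holds both with two blocks and with three scalar blocks. In the latter case it remains true if the first two steps of each sweep are replaced by exact minimization.

*Proof.* The proof is given in the appendix. ∎

More blocks are obtained by adding unused variables. In the examples, one block slides down a very gentle slope and thereby increases the curvature seen by the other variables. Their steps shrink so quickly that they cannot remove their gradient.

## IV. ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION

Let $\Omega$ be the set of observed entries of a matrix $X$, and let $P_\Omega$ set all other entries to zero. For a fixed $\lambda\ge1$, we consider
$$\min_{W\ge0,\;V\ge0}\ \frac12\|P_\Omega(WV-X)\|_F^2+\frac\lambda2\|I-VV^T\|_F^2,\tag{7}$$
where $W$ has $r$ columns. When all entries are observed, this is the model of [1]. The two terms are $f$ and $\psi$, the variable is $x=(W,V)$, and $F^*$ now denotes the infimum.

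The constants $L_1=\|VV^T\|_F$ and $L_2=\|W^TW\|_F$ of [1] remain valid, and $\nabla^2\psi\preceq6\lambda\|V\|_F^2I$. Since $\psi$ does not depend on $W$, the scheme of [1] omits the adaptive term in the first block:
$$\begin{aligned}W_{k+1}&=\max\big(W_k-\nabla_Wh(W_k,V_k)/H_k^W,\,0\big),\\V_{k+1}&=\max\big(V_k-\nabla_Vh(W_{k+1},V_k)/H_k^V,\,0\big),\\H_k^W&=\max\{\beta\|V_kV_k^T\|_F,\eta\},\\H_k^V&=\max\{\beta\|W_{k+1}^TW_{k+1}\|_F,\eta\}+12\lambda(\|V_k\|_F^2+\alpha_k^2),\end{aligned}\tag{8}$$
where $H_k^V\alpha_k=\|\nabla_Vh(W_{k+1},V_k)\|_F$. The proof of Lemma 1 applies to both steps, so (3) and (4) hold for (8).

**Theorem 3.** Consider (7) with $F(x_0)-F^*\le1$, and put $B=1+F(x_0)+\|x_0\|^2$.

(i) Scheme (8) satisfies $K(\epsilon)\le Be^{C/\epsilon}$.

(ii) Algorithm CPGD of Section III, with $p=2$ and $H_\psi=6\lambda$ in both blocks, satisfies $K(\epsilon)\le CB^2\epsilon^{-4}$.

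(iii) If all entries are observed, scheme (8) satisfies $K(\epsilon)\le\Gamma\epsilon^{-4}$, where $\Gamma$ is a polynomial in $B$, $r$ and $\|X\|_F$.

*Proof.* The proof is given in the appendix. ∎

We now show that (i) is sharp. Take $r=2$, integers $n$ and $4\le m\le\sqrt n$, and $\mu>0$ with $m\mu\le1/16$. Put $\sigma=1/(4\sqrt n)$. The observed entries of $X$ lie in two diagonal blocks.

- The first block has rows $0,\dots,n$ and columns $1,\dots,n$. Its only observed entries are $X_{j-1,j}=1$ and $X_{j,j}=1+\sigma$, for $j=1:n$.
- The second block is the fully observed $m\times m$ matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, where $\sigma_j=\sqrt{j\mu}$.

On factors of the form
$$W=\begin{pmatrix}w&0\\0&y\end{pmatrix},\qquad V=\begin{pmatrix}v^T&0\\0&u^T\end{pmatrix},\tag{9}$$
the objective is $A(w,v)+E(y,u)$, where
$$\begin{aligned}A&=\frac12\sum_{j=1}^n\big[(w_{j-1}v_j-1)^2+(w_jv_j-1-\sigma)^2\big]+\frac\lambda2(\|v\|^2-1)^2,\\E&=\frac12\|yu^T-\Sigma\|_F^2+\frac\lambda2(\|u\|^2-1)^2.\end{aligned}$$

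We start from $w_j=\sqrt n$, $v_j=1/\sqrt n$, the unit vector $u$ with $u_j$ proportional to $e^{-j^2}$, and $y=\Sigma u$. Superscripts denote the iterates of these vectors.

An exact fit of the first block requires $w_n/w_0=(1+\sigma)^n$. The penalty keeps $\|v\|$ near one, so $w$ is driven to exponential size. This shortens the steps of the whole matrix $V$, including the unrelated row $u$. That row performs a slow power iteration, which it cannot finish with the total stepsize available.

**Lemma 4.** This instance has a minimizer, and $F(x_0)-F^*\le1$. The iterates of (8) keep the form (9), neither $A$ nor $E$ increases in any block step, and
$$A(w^k,v^k)-A(w^{k+1},v^{k+1})\ge\gamma\big(H_k^W\|w^{k+1}-w^k\|^2+H_k^V\|v^{k+1}-v^k\|^2\big).$$
Before and after every block step, $\|u\|^2$ and $\|v\|^2$ lie in $[3/4,5/4]$, and $w_iv_j\ge3/4$ for each observed entry $(i,j)$ of the first block. Finally, $H_k^W\le C$ and $H_k^V\ge\beta\|w^{k+1}\|^2\ge n^2/8$.

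*Proof.* The proof is given in the appendix. ∎

**Lemma 5.** There is a constant $C_*$ such that, for all sufficiently large $n$ and all $K\le e^{\sqrt n/10}$,
$$\sum_{k<K}\frac1{H_k^V}\le C_*n.$$

*Proof.* The proof is given in the appendix. ∎

**Lemma 6.** For all sufficiently large $n$ and all $k\le e^{\sqrt n/10}$, the vector $u^k$ is positive and, for $j=1:m$,
$$y_j^k=\frac{\sigma_ju_j^k}{\|u^k\|^2}(1+\xi_j^k),\quad|\xi_j^k|\le\frac C{n^2},\qquad\big|\log u_j^k+j^2-\theta_kj-b_k\big|\le\frac Cn.$$
Here $b_k$ and $\theta_k$ do not depend on $j$, and $0\le\theta_k\le\frac43C_*n\mu$.

*Proof.* The proof is given in the appendix. ∎

**Theorem 4.** Fix $\lambda\ge1$, $\beta>1/2$ and $\eta>0$. There are $c_1,c_2,n_0>0$ such that, for $n\ge n_0$, $4\le m\le\sqrt n$ and $\mu=c_1m/n$, scheme (8) on the instance above satisfies
$$S_F(x_k)>c_2\,m/n\qquad\text{for all }k\le e^{\sqrt n/10}.$$
Consequently, for every sufficiently small $\epsilon$, there are a rank-two instance of (7) and a starting point for which
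$$K(\epsilon)\ge e^{c/\epsilon}.$$
The instance has $O(\epsilon^{-2})$ rows and columns, observed entries in $[0,5/4]$, and a minimizer. It satisfies $F(x_0)-F^*\le1$ and $B=O(\epsilon^{-4})$.

*Proof.* Take $c_1=\min\{1/16,\,3/(4C_*)\}$. Then $m\mu\le1/16$ and $0\le\theta_k\le m$. Fix $k$ and omit it from the notation.

By Lemma 6, $u_j$ equals a common factor times $e^{-(j-\theta/2)^2+O(1/n)}$. Let $l=\lfloor\theta/2\rfloor+1$, so that $1\le l<m$. Both $l$ and $l+1$ are within distance 2 of $\theta/2$. Since $\|u\|^2\ge3/4$ and $\sum_je^{-2(j-\theta/2)^2}\le C$, we get $u_l,u_{l+1}\ge c$.

Next,
$$\frac{\partial_{u_j}E}{u_j}=\|y\|^2+2\lambda(\|u\|^2-1)-\frac{j\mu(1+\xi_j)}{\|u\|^2}.$$
The values for $j=l$ and $j=l+1$ differ by at least $\frac45\mu(1-Cm/n^2)\ge\mu/2$. Hence one of these two partial derivatives has modulus at least $c\mu$. Both coordinates are positive, so the normal cone does not affect them, and $S_F(x_k)\ge c\mu$. This proves the first claim.

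For the second, take $m=\lfloor c_2/\epsilon\rfloor$ and $n=m^2$, and note that $B=O(n^2)$. ∎

If $\eta\le3/8$, the floors in (8) are never active on this instance. The theorem therefore covers the stepsizes used in the experiments of [1], where $\beta=0.51$ and $\lambda=1000$. On the same instance, the shorter steps of Theorem 3(ii) succeed in a number of sweeps polynomial in $1/\epsilon$.

For $m=\sqrt n$ the starting point has exponentially small entries. They are needed only for the sharp exponent. With $m=4$, all nonzero entries of $x_0$ lie between $c/\sqrt n$ and $\sqrt n$, and the theorem still gives $K(\epsilon)\ge e^{c/\sqrt\epsilon}$.

## V. CONCLUSIONS

We have determined how far the boundedness assumption of [1] can be removed under the growth conditions (2). CPGD is guaranteed to reach approximate stationarity exactly when $s\le p+2$, and its worst case is exponential when $s=p+2$. ONMF with missing entries realizes the exponential case.

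The lower bounds concern these stepsize rules and specially chosen starting points. They say nothing about random initialization. We also do not know whether the order $\epsilon^{-4}$ is sharp for fully observed ONMF.

## APPENDIX

*Proof of Lemma 1:* The projection is nonexpansive and fixes $z^{(i)}$, so $\|d_{k,i}\|\le\alpha$. Its variational inequality gives $\langle g,d_{k,i}\rangle\le-H\|d_{k,i}\|^2$.

For any $d$ with these two properties, $\|y\|^p\le2^{p-1}(\|z\|^p+\alpha^p)$. By A.1 and A.2, the largest eigenvalue of $U_i^T\nabla^2h(y)U_i$ is at most
$$H^f/\beta+(H-H^f)\le\max\{1,1/\beta\}H=2(1-\gamma)H.$$
Taylor's formula then gives
$$h(y)-h(z)\le\big(-\theta+(1-\gamma)\theta^2\big)H\|d\|^2\le-\gamma\theta H\|d\|^2.\qquad∎$$

*Proof of Lemma 2:* Every point $y$ on the path of sweep $k$ lies in $\mathcal L$ and satisfies $ct_k\le1+\|y\|\le Ct_k$. Hence $H_{k,i}\ge ct_k^p$, and (4) gives the first inequality in (5).

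We claim that, for $y\in[x_{k,i-1},x_{k,i}]$ and all $d$,
$$H_{k,i}\le Ct_k^s,\qquad\|\nabla^2h(y)U_id\|^2\le Ct_k^sH_{k,i}\|d\|^2.\tag{10}$$

By Step 2 and (2), $\alpha^{p+1}\le C\|g\|\le Ct_k^{s+1}$. Since $p\le s$, this gives $\alpha^p\le Ct_k^s$, and the first bound follows.

For the second, the matrix $G=\nabla^2h(y)+M(1+\|y\|)^pI$ is positive semidefinite, with $\|G\|\le Ct_k^s$. By (3) and $t_k^p\le CH_{k,i}$,
$$\|GU_id\|^2\le\|G\|\,\langle U_id,GU_id\rangle\le Ct_k^sH_{k,i}\|d\|^2.$$
Also $M^2(1+\|y\|)^{2p}\le Ct_k^sH_{k,i}$. This proves (10).

By the optimality condition of the projection, the vector with blocks
$$\nabla_ih(x_{k+1})-\nabla_ih(x_{k,i-1})-H_{k,i}d_{k,i}\tag{11}$$
belongs to $\partial F(x_{k+1})$. By (10) and (4), both $\|\nabla h(x_{k,j})-\nabla h(x_{k,j-1})\|^2$ and $H_{k,j}^2\|d_{k,j}\|^2$ are at most $Ct_k^sD_k$ for every $j$. Telescoping the gradient difference in (11) gives the second inequality in (5). ∎

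*Proof of Lemma 3:* For $k<K$ we have $D_k\ge\epsilon^2/(bt_k^s)$. Summing gives the second bound in (6). Multiplying by the first inequality in (5) and taking square roots gives
$$D_k\ge\epsilon\sqrt{a/b}\;t_k^{(p-s)/2}\,|t_{k+1}-t_k|.$$
Moreover, $|t_{k+1}-t_k|\le a^{-1/2}$. Every $t$ between $t_k$ and $t_{k+1}$ is at least 1, and so satisfies $t_k\le(1+a^{-1/2})t$. Therefore
$$\Big|\int_{t_k}^{t_{k+1}}t^{(p-s)/2}dt\Big|\le(1+a^{-1/2})^{(s-p)/2}\sqrt{b/a}\;\frac{D_k}\epsilon.$$
Sum up to the index at which $T$ is attained. ∎

*Proof of Theorem 2:* Constants in this proof do not depend on the parameters $0<4\mu\le\nu$, and $\nu$ is taken sufficiently small.

**Construction.** Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Fix a smooth even function $\rho$, nondecreasing on $[0,\infty)$, with $\rho(t)=t^2/2$ for $|t|\le2$ and $\rho$ constant for $|t|\ge3$. Put
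$$\ell(y)=(1+y^2)^{s/4},\qquad\omega(y)=(1+y^2)^{(p-s)/4},\qquad\Phi(y)=\int_0^y\omega(t)\,dt.$$

If $s\le p+2$, define $R$ by $\Phi(2R)=1/(4\nu)$. Since $\omega\le1$, we have $R\ge1/(8\nu)$. If $s>p+2$, set $R=\infty$ and take $\nu$ so small that $\Phi(\infty)\le1/(4\nu)$. For $x=(\xi_1,\xi_2,y)$, let
$$f(x)=\rho\big(\ell(y)(\xi_1-\xi_2)\big)+f_1(\xi_1+\xi_2)+f_2(y),$$
where
$$f_1(\xi)=\mu\int_\xi^\infty\chi(\nu t)\,dt,\qquad f_2(y)=\nu\,\chi(-y)\int_y^\infty\omega(t)\chi(t/R)\,dt.$$

**The assumptions hold.** We have $f\ge0$, $f(1/\nu,1/\nu,-2)=0$ and $f(0)\le2\mu/\nu+1/4\le1$. This gives A.4. Conditions A.2 and A.3 are trivial.

The first two derivatives of $f_1$ and $f_2$ are bounded by a constant, and $f_1$ is convex. The ratios $\ell'/\ell$ and $\ell''/\ell$ are bounded. With $t=\ell(y)(\xi_1-\xi_2)$,
$$\partial^2_{\xi_i}f=\ell^2\rho''(t)+f_1'',\qquad\partial_y^2f=t^2\rho''(t)(\ell'/\ell)^2+t\rho'(t)\ell''/\ell+f_2''.$$
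Since $\rho'$ has compact support, the smallest constants in A.1 satisfy $\ell^2\le L_1,L_2\le C\ell^2$ and $L_3\le C$.

On $\mathcal L$ we have $|t|\le\sqrt2$, so the first term of $f$ is $t^2/2$ and $\|\nabla f\|\le C\ell$. The second derivative of that term in a direction $\dot x$, with $e=\ell\,(\dot\xi_1-\dot\xi_2)$, is
$$e^2+4t(\ell'/\ell)\,e\dot y+t^2\big((\ell'/\ell)^2+\ell''/\ell\big)\dot y^2.$$
It lies between $-C\dot y^2$ and $C\ell^2\|\dot x\|^2$. Hence (2) holds with $M$ independent of $\mu$ and $\nu$.

**One sweep.** Consider three scalar blocks and put $\zeta=\ell(y)^2(\xi_1-\xi_2)/\mu$. Call a point of the run *regular* if
$$0\le y\le R\qquad\text{and}\qquad|\xi_1|+|\xi_2|\le\Phi(y)+1.$$
At a regular point $\xi_1+\xi_2\le1/\nu$, and so
$$\partial_{\xi_1}f=\mu(\zeta-1),\qquad\partial_{\xi_2}f=-\mu(\zeta+1),\qquad-\partial_yf=\nu\omega-\frac{\ell'}\ell\,\frac{\mu^2\zeta^2}{\ell^2}.\tag{12}$$
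The first two derivatives sum to $-2\mu$. Thus $\|\nabla f\|>\mu$ at every regular point.

At such a point $\|x\|\le2y+1$. There are no constraints, so $\alpha=|d_{k,i}|\le\kappa$. Since $s\ge p$ and $\beta>1/2$, there are constants $\delta\in(0,1)$ and $C_1\ge1$ such that, for steps taken from regular points,
$$\delta\le\frac{\ell^2}{H_{k,i}}\le2-\delta\quad(i=1,2),\qquad c(1+y^2)^{p/2}\le H_{k,3}\le C_1(1+y^2)^{p/2}.\tag{13}$$

Set $\zeta_*=4/\delta$, $C_2=4(\zeta_*+1)$ and $\mu=\nu/(4C_1C_2)$. The conditions
$$y\ge0,\qquad|\zeta|\le\zeta_*,\qquad|\xi_1|+|\xi_2|\le\Phi(y)\tag{14}$$
hold at $x_0$. We show that they pass from $x_k$ to $x_{k+1}$ whenever $y_k\le R-1$.

By (12), each of the first two steps replaces $\zeta$ by $(1-\vartheta)\zeta\pm\vartheta$, where $\vartheta=\ell^2/H_{k,i}$. After either step, $|\zeta|\le(1-\delta)\zeta_*+2=\zeta_*-2$. Each step has length at most $2(\zeta_*+1)\mu/\ell(y_k)^2$. Together they increase $|\xi_1|+|\xi_2|$ by at most $C_2\mu/\ell(y_k)^2\le1$, so both intermediate points are regular.

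For the third step, note that $\ell^{-2}=\omega^2(1+y^2)^{-p/2}\le\omega$ and $\ell'(y_k)\ge0$. For small $\nu$, (12) gives $\nu\omega/2\le-\partial_yf\le\nu\omega$. By (13),
$$\frac{\nu\,\omega(y_k)}{2C_1(1+y_k^2)^{p/2}}\le y_{k+1}-y_k\le C\nu(1+y_k^2)^{-(p+s)/4}\le1.\tag{15}$$

The functions $\log\ell$ and $\log\omega$ are Lipschitz, and the step has length at most $C\nu$. For small $\nu$ it therefore multiplies $\zeta$ by at most $\zeta_*/(\zeta_*-2)$, and $\omega\ge\omega(y_k)/2$ on $[y_k,y_{k+1}]$. Hence
$$\Phi(y_{k+1})-\Phi(y_k)\ge\frac\nu{4C_1\ell(y_k)^2}=\frac{C_2\mu}{\ell(y_k)^2}.$$
This proves (14) at $x_{k+1}$.

**Counting sweeps.** Choose $\nu$ so that $\mu=\epsilon$. Then $\|\nabla f(x_k)\|>\epsilon$ until $y_k$ exceeds $R-1$. When $R=\infty$, this is (iii).

Otherwise, by (15), crossing $[R/2,R-1]$ takes at least $cR^{1+(p+s)/2}/\nu$ sweeps. If $s<p+2$, then $R\ge c\nu^{-2/(p+2-s)}$, which gives (i). If $s=p+2$, then $2R=\sinh(1/(4\nu))$, which gives (ii).

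**Variants.** In each of $\xi_1,\xi_2$, the function $f$ is strictly convex where $|t|\le2$ and is at least 2 elsewhere. Exact minimization is therefore the step with $\vartheta=1$, which the argument covers.

If $(\xi_1,\xi_2)$ is a single block, its Lipschitz constant lies in $[2\ell^2,C\ell^2]$. Then $\zeta$ stays zero, each $\xi_i$ moves by at most $\mu/\ell^2$ per sweep, and the rest of the argument is unchanged. ∎

*Proof of Theorem 3:* Let $Z=P_\Omega(WV-X)$ and $\Lambda=1+\sqrt{2F(x_0)}$. Then $\|Z\|_F\le\Lambda$ on $\mathcal L$, and $\Lambda^2\le CB$. We have
$$\nabla_Wh=ZV^T,\qquad\nabla_Vh=W^TZ+2\lambda(VV^T-I)V.\tag{16}$$
Also $\nabla^2h=J^TJ+G+\nabla^2\psi$, where $J(\dot W,\dot V)=P_\Omega(\dot WV+W\dot V)$ and $G$ has the quadratic form $2\langle Z,\dot W\dot V\rangle$. On $\mathcal L$,
$$\|J\|\le\|x\|,\quad\|JU_i\|^2\le L_i,\quad\|G\|\le\Lambda,\quad\|\nabla^2\psi\|\le6\lambda\|V\|_F^2+2\lambda.\tag{17}$$

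(i) Put $t_k=\Lambda+\|x_k\|$. By (4), the first inequality in (5) holds with $p=0$ and $a=\kappa^{-2}$. By (16), $12\lambda\alpha_k^3\le Ct_k^3$, so $H_k^W,H_k^V\le Ct_k^2$.

Along a block step with parameter $H$, (17) gives
$$\|J^TJU_i\|^2\le Ct_k^2H,\qquad\|G\|^2\le t_k^2H/\eta.$$
The operator $\nabla^2\psi\,U_i$ is zero for the first block and has norm at most $H+2\lambda\le CH$ for the second. Thus (10) holds with $s=2$, and the last paragraph of the proof of Lemma 2 gives (5) with $b\le C$. Lemma 3 yields $T\le t_0e^{C/\epsilon}$ and $K\le CT^2/\epsilon^2$. Since $t_0^2\le CB$, the claim follows.

(ii) Put $t_k=1+\|x_k\|$. By Step 2, (16) and (17), along sweep $k$ we have
$$ct_k^2\le H_{k,i}\le C\Lambda t_k^2,\qquad\|\nabla^2h\|\le C\Lambda t_k^2.$$
So (11) gives $S_F(x_{k+1})\le C\Lambda t_k^2\|x_{k+1}-x_k\|$. With (4), this proves (5) for $p=s=2$, $a=c$ and $b=C\Lambda^2$. Lemma 3 gives $T\le t_0+C\Lambda/\epsilon\le C\sqrt B/\epsilon$, and then $K\le CB^2\epsilon^{-4}$.

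(iii) Keep the notation of (i), and let $\Gamma$ stand for varying polynomials in $B$, $r$ and $\|X\|_F$. In this part $w_j$ denotes column $j$ of $W$, and $v_j$ denotes row $j$ of $V$.

On $\mathcal L$ we have $\|V\|_F\le\Gamma$. By nonnegativity, and because all entries are observed,
$$\|w_j\|\|v_j\|\le\|WV\|_F\le\|X\|_F+\Lambda.\tag{18}$$
From (16), $\|\nabla_{w_j}h\|\le\Lambda\|v_j\|$ and
$$\langle w_j,\nabla_{w_j}h\rangle=\langle v_j,\nabla_{v_j}h\rangle-2\lambda\big(\|Vv_j^T\|^2-\|v_j\|^2\big).$$
Normal vectors vanish on positive coordinates, so $|\langle v_j,\nabla_{v_j}h\rangle|\le\|v_j\|S_F(x)$. Projection onto the orthant does not increase norms. Therefore
$$\|w_j^{k+1}\|^2\le\|w_j^k\|^2+\Gamma\big(\|v_j^k\|S_F(x_k)+\|v_j^k\|^2\big).\tag{19}$$

Fix $K<K(\epsilon)$, and let $\bar w=\|w_j^{k_2}\|$ be the largest column norm among $W_0,\dots,W_K$. Then $T\le\Gamma(1+\bar w)$ and $K\le CT^2/\epsilon^2$. It suffices to prove $\bar w\le\Gamma/\epsilon$, so we may assume $\bar w>4(1+\kappa+\|x_0\|)$.

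Let $k_1-1\ge0$ be the last index before $k_2$ at which column $j$ has norm below $\bar w/2$. Then $\|w_j^{k_1}\|\le3\bar w/4$. For $k_1\le k<k_2$, (18) gives $\|v_j^k\|\le\Gamma/\bar w$, and (5) gives $S_F(x_k)\le\Gamma\bar w\sqrt{D_{k-1}}$. Summing (19) over these $k$ and using the Cauchy–Schwarz inequality, we obtain
$$\tfrac7{16}\bar w^2\le\Gamma\big(\sqrt K+K/\bar w^2\big)\le\Gamma\big(\bar w/\epsilon+1/\epsilon^2\big).$$
Hence $\bar w\le\Gamma/\epsilon$. ∎

*Proof of Lemma 4:* The Eckart–Young theorem, applied to the second block, gives $F\ge\frac12\sum_{j\le m-2}\sigma_j^2$. To attain this value, take $v_j$ proportional to $(1+\sigma)^{-j}$ with $\|v\|^2=1/2$, and set $w_{j-1}=1/v_j$ and $w_n=(1+\sigma)/v_n$. With $e_j$ the unit vectors of $\mathbb R^m$, a minimizer is
$$W=\begin{pmatrix}w&0\\\sqrt2\,\sigma_me_m&\sigma_{m-1}e_{m-1}\end{pmatrix},\qquad V=\begin{pmatrix}v^T&e_m^T/\sqrt2\\0&e_{m-1}^T\end{pmatrix}.$$
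At the starting point, $A=n\sigma^2/2=1/32$ and $E\le\frac12\|\Sigma\|_F^2$. Hence $F(x_0)-F^*\le1/32+m\mu\le1$.

At a point of the form (9), the residual $Z$ is block diagonal and $VV^T$ is diagonal. By (16), the form is preserved.

The projection acts entrywise. So the part of a block step that changes only one of $w,y,v,u$ satisfies the hypotheses of Lemma 1 by itself. This gives the separate decrease of $A$ and $E$, and the stated inequality for $A$.

Since $A\le1/32$ and $\lambda\ge1$, every residual in the first block is at most $1/4$ in modulus, and so is $\|v\|^2-1$. Since $\|yu^T-\Sigma\|_F^2\ge\|\Sigma\|_F^2-m\mu$, we also have $(\|u\|^2-1)^2\le m\mu\le1/16$. These bounds give $H_k^W\le C$.

Finally, $\|w\|\ge\sum_{j=1}^nw_jv_j/\|v\|\ge n/2$ and $\|W^TW\|_F\ge\|w\|^2$, which give the bound on $H_k^V$. ∎

*Proof of Lemma 5:* Fix $k<K$ and work at the point $(w,v)=(w^{k+1},v^k)$. By (4) and the Cauchy–Schwarz inequality, $\|w\|\le n+1+\kappa\sqrt K$. By Lemma 4, $w_0\ge3/(4\|v\|)\ge1/2$. Thus $w_n/w_0\le e^{\sqrt n/10}$ for large $n$. Since $n\log(1+\sigma)\ge\sqrt n/5$,
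$$\sum_{j=1}^n\Big[\log(w_{j-1}v_j)-\log\frac{w_jv_j}{1+\sigma}\Big]=n\log(1+\sigma)-\log\frac{w_n}{w_0}\ge\frac{\sqrt n}{10}.$$
So some observed entry satisfies $|\log(w_iv_j/X_{ij})|\ge1/(20\sqrt n)$.

Define $\tau_{ij}=w_iv_j(w_iv_j-X_{ij})$ for observed entries, and $\tau_{ij}=0$ otherwise. For the entry just found, $w_iv_j$ and $X_{ij}$ are both at least $3/4$. Therefore
$$\max_{i,j}|\tau_{ij}|\ge\frac9{16}\cdot\frac1{20\sqrt n}\ge\frac1{40\sqrt n}.\tag{20}$$

Put $q=2\lambda(\|v\|^2-1)$ and $Y=\|w\|\|\nabla_wA\|+\|v\|\|\nabla_vA\|$. We have the identities
$$w_i\,\partial_{w_i}A=\sum_j\tau_{ij},\qquad v_j\,\partial_{v_j}A=\sum_i\tau_{ij}+qv_j^2.$$
The observed entries are the edges of the path $w_0,v_1,w_1,\dots,v_n,w_n$. Add the identities at the vertices $w_i$ and subtract those at the vertices $v_j$. Over the whole path every $\tau_{ij}$ cancels, so $|q|\|v\|^2\le Y$. Over the vertices on one side of an edge $(i,j)$, only that edge survives, so $|\tau_{ij}|\le Y+|q|\|v\|^2\le2Y$. By (20), $Y\ge1/(80\sqrt n)$.

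By Lemma 4, $w^{k+1}$ and $v^{k+1}$ are positive, so their projections are inactive. With $\Delta w=w^{k+1}-w^k$ and $\Delta v=v^{k+1}-v^k$, at our point
$$\nabla_vA=-H_k^V\Delta v,\qquad\nabla_wA=(\nabla^2_{ww}A-H_k^WI)\Delta w.$$
Since $0\preceq\nabla^2_{ww}A\preceq\|v\|^2I\preceq2H_k^WI$, we get $\|\nabla_wA\|\le H_k^W\|\Delta w\|$. The Cauchy–Schwarz inequality and Lemma 4 now give
$$\begin{aligned}\frac1{6400\,n}\le Y^2&\le\big(\|w\|^2H_k^W+\|v\|^2H_k^V\big)\big(H_k^W\|\Delta w\|^2+H_k^V\|\Delta v\|^2\big)\\&\le CH_k^V\big(A(w^k,v^k)-A(w^{k+1},v^{k+1})\big).\end{aligned}$$
Divide by $H_k^V$ and sum over $k<K$, using $0\le A\le1/32$. ∎

*Proof of Lemma 6:* Define $\xi_j^k$ by the first formula of the lemma. Then $\xi^0=0$. Suppose that $u^k>0$ and that $|\xi_j^k|\le1/2$ for all $j$.

We have $\nabla_yE=\|u\|^2y-\Sigma u$. So, before projection, the step in $y$ replaces $\xi_j^k$ by
$$\tilde\xi_j=\big(1-\|u^k\|^2/H_k^W\big)\,\xi_j^k.$$
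By (8) and Lemma 4, $c\le\|u^k\|^2/H_k^W\le1/\beta<2$. Hence $|\tilde\xi_j|\le(1-\delta)|\xi_j^k|$ for a constant $\delta\in(0,1)$. In particular, the new vector is positive and the projection is inactive.

The step in $u$ is
$$u_j^{k+1}=u_j^k\Big(1+\frac{q_j}{H_k^V}\Big),\qquad q_j=\frac{j\mu(1+\tilde\xi_j)}{\|u^k\|^2}-\|y^{k+1}\|^2-2\lambda(\|u^k\|^2-1).$$
Here $|q_j|\le C$ and $H_k^V\ge n^2/8$, so for large $n$ this projection is inactive too, and $u^{k+1}>0$. Moreover,
$$1+\xi_j^{k+1}=(1+\tilde\xi_j)\,\frac{u_j^k}{u_j^{k+1}}\,\frac{\|u^{k+1}\|^2}{\|u^k\|^2}=(1+\tilde\xi_j)\big(1+O(n^{-2})\big).$$
Thus $|\xi_j^{k+1}|\le(1-\delta)|\xi_j^k|+C/n^2$. By induction, $|\xi_j^k|\le C/(\delta n^2)\le1/2$ for all $k$.

Taking logarithms in the update of $u$ gives
$$\log u_j^{k+1}-\log u_j^k=\frac{j\mu}{\|u^k\|^2H_k^V}+(\text{a term independent of }j)+O\Big(\frac1{n^2H_k^V}\Big).$$
Sum over the sweeps and set $\theta_k=\mu\sum_{l<k}1/(\|u^l\|^2H_l^V)$. By Lemma 5, the accumulated error is $O(1/n)$ and $\theta_k\le\frac43C_*n\mu$. Since $\log u_j^0+j^2$ does not depend on $j$, the lemma follows. ∎

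## REFERENCES

[1] F. Chorobura, D. Lupu and I. Necoara, "Coordinate projected gradient descent minimization and its application to orthogonal nonnegative matrix factorization," arXiv:2504.00770.

[2] F. Chorobura and I. Necoara, "Random coordinate descent methods for nonseparable composite optimization," *SIAM J. Optim.*, 33, 2023, arXiv:2203.14368.

[3] J. Bolte, S. Sabach and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 146, 2014.

[4] M. Ahookhosh, L. T. K. Hien, N. Gillis and P. Patrinos, "Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization," arXiv:1908.01402.

[5] M. J. D. Powell, "On search directions for minimization algorithms," *Math. Program.*, 4, 1973.

[6] V. Patel and A. S. Berahas, "Gradient descent in the absence of global Lipschitz continuity of the gradients," *SIAM J. Math. Data Sci.*, 6, 2024.

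[7] Y. Diouane, M. L. Habiboullah and D. Orban, "Complexity of trust-region methods in the presence of unbounded Hessian approximations," preprint, 2024.

[8] C.-K. Zhong, "A generalization of Ekeland's variational principle and application to the study of the relation between the weak P.S. condition and coercivity," *Nonlinear Anal.*, 29, 1997.

[9] A. Fazla, E. C. Kaya, A. Upadhyay and A. Hashemi, "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," arXiv:2604.16620.

[10] A. Cosse and L. Demanet, "Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation," *Found. Comput. Math.*, 21, 2021.
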